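\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Occam Factor for Random Dot Product Graphs: Rise and Collapse Across the Complexity Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian evidence is expected to penalize a network model more heavily as its rank grows. We compute this penalty for the dense random dot product graph on $n$ vertices with edge probabilities $p+r\,u_i^\top u_j$, where $p,r$ are fixed and the $u_i$ are uniform on the unit ball of $\R^d$. On an Erd\H{o}s--R\'enyi graph of density $p$, the penalty is not monotone in $d$. It rises to a peak of order $n^{3/2}$, drops to order $n$ once $d$ passes $d_*=r\sqrt{n/(p(1-p))}$, and then decays like $n^3/d^4$. We find its leading constant for every $d=o(n^{3/4})$ outside the window $d/d_*\to1$, and its Gaussian limit law when $d$ is proportional to $n^{3/4}$. The same $d_*$ is the sharp threshold for rank selection when $p$ and $r$ are unknown and the latent positions follow the model. Evidence recovers the exact dimension if $1\le d\le(1-\varepsilon)d_*$. If $(1+\varepsilon)d_*\le d<n$, no method does so locally uniformly in $r$.
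\end{abstract}

\section{Introduction}

Low-rank random graphs give the network analyst a ladder of candidate models. The Erd\H{o}s--R\'enyi (ER) model, with one parameter, is at the bottom. The independent edge (IE) model, with one parameter per pair of vertices, is at the top. Random dot product graphs (RDPGs) of increasing rank supply the rungs (Athreya et al., 2018). Wang, Pisano and Priebe (2023) proposed to choose among such models by Bayesian evidence, whose built-in penalty is the Occam factor of MacKay (1992). They computed the evidence at both ends and approximated it for rank-1 blockmodels. They left open the rest of this ``complexity gap'', including every RDPG.

One of their findings suggests that the gap has an unexpected shape. Under their priors, the evidence of IE equals the likelihood of ER$(1/2)$. The model with the most parameters therefore pays no penalty on a graph drawn from a model with none. If the penalty grows with the rank at first, it must turn around somewhere. In this article we determine where it turns, how large it becomes, and how this limits the selection of rank.

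Earlier methods for selecting the dimension fit Gaussian mixtures to a spectral embedding (Sanna Passino and Heard, 2020; Yang et al., 2021), or use shrinkage priors that control overestimation up to a constant multiple (Loyal and Chen, 2023). The closest theory concerns the detection of latent geometry (Bubeck et al., 2016; Liu and R\'acz, 2021; Bangachev and Bresler, 2023). For smooth kernels on the sphere, Mao, Wu and Xu (2026) showed that detection breaks down at dimension of order $n^{3/4}$, and estimation at order $\sqrt n$. These two exponents are thus not new. We obtain the value of the Bayes factor, both Kullback--Leibler divergences above the transition, the limit law at the detection boundary, and the exact constant at which rank selection fails. For matrices with Gaussian noise, growing rank has been treated through spherical integrals (Husson and Ko, 2022; Pourkamali, Barbier and Macris, 2024). Those results are on the scale $nd$ and use rotational invariance. Graphs lack that invariance, and beyond the transition our answer is of smaller order than $nd$.

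Section~2 introduces the models and their flexibility. Section~3 follows the flexibility across the gap and then treats rank selection. We close with a discussion in Section~4. All proofs are in the Appendix.

\section{Evidence and Flexibility}

Graphs are undirected and have no loops. Let $\mathbf A$ be the adjacency matrix, and let $e=\{i,j\}$ range over pairs of distinct vertices. Fix $(p,r)$ in the triangle $\mathcal T=\{0<r<\min(p,1-p)\}$. The model of dimension $d$ is
\begin{align*}
A_{ij}\mid U&\overset{ind.}{\sim}\text{Bern}(p+r\,u_i^\top u_j),\\
u_1,\dots,u_n&\overset{i.i.d.}{\sim}\text{Uniform}\{u\in\R^d:|u|\le1\},
\end{align*}
where $U$ has rows $u_i^\top$. This is an RDPG with latent positions $(\sqrt p,\sqrt r\,u_i)\in\R^{d+1}$, and $d=0$ is ER$(p)$. The priors are matched in the encompassing sense of Klugkist and Hoijtink (2007): restricting the flat prior in dimension $d+1$ to the nested model gives the flat prior in dimension $d$.

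Write $P_d$, or $P_{d,p,r}$, for the marginal law of $\mathbf A$, so that the evidence is $P_d(\mathbf A)$. Put
\[
\sigma=\sqrt{p(1-p)},\qquad s=\frac r\sigma<1,\qquad W_e=\frac{A_e-p}{\sigma},\qquad x_e=s\,u_i^\top u_j .
\]
The Bayes factor against ER$(p)$ is
\begin{equation}\label{Z}
Z_d=\frac{P_d(\mathbf A)}{P_0(\mathbf A)}=\E_U\prod_e(1+W_ex_e).
\end{equation}
Rougier and Priebe (2021) define the \emph{flexibility} of a model at a parameter value as the log-likelihood there minus the log-evidence. If the graph is ER$(p)$, the true parameter in every model is $U=0$, and the flexibility there is exactly
\[
\F_d=-\log Z_d .
\]
This is the price that evidence charges for $d$ unnecessary dimensions. We let $d=d_n$ depend on $n$. The governing quantity is
\[
\theta=\frac{d_*}{d},\qquad d_*=s\sqrt n .
\]

\section{Evidence for Random Dot Product Graphs}

\subsection{Flexibility Below the Critical Dimension}

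Define
\[
\Phi(\theta)=\begin{cases}\tfrac12\log\theta+\tfrac34-\theta+\tfrac14\theta^2,&1\le\theta\le2,\\[2pt]
\tfrac12\log\theta-\tfrac14,&\theta\ge2.\end{cases}
\]

\begin{theorem}\label{low}
Fix $(p,r)\in\mathcal T$, let $\mathbf A\sim P_0$, and let $d\ge1$. If $\liminf\theta>1$, then
\[
\F_d=(1+o_P(1))\,nd\,\Phi(\theta).
\]
If $\theta\to1$, then $\F_d=o_P(nd)$.
\end{theorem}

The proof is in Appendix A.2. For fixed $d$ the penalty is asymptotic to $\frac14nd\log n$. For $d$ of order $\sqrt n$ it is asymptotic to $sn^{3/2}\Phi(\theta)/\theta$. This curve attains its maximum
\[
\frac{s\,n^{3/2}}{2e^{3/2}}\qquad\text{at}\qquad d=e^{-3/2}d_* .
\]
Past that point, adding parameters lowers the penalty. On $[1,2]$, the function $\Phi$ is the gap between the annealed and quenched free energies of the spherical spin glass of Kosterlitz, Thouless and Jones (1976).

\subsection{Flexibility Above the Critical Dimension}

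For $\theta<1$ define
\[
\Psi(\theta)=\sum_{j\ge3}\frac{\theta^{2j}}{4j}=-\frac14\Big(\log(1-\theta^2)+\theta^2+\frac{\theta^4}2\Big).
\]

\begin{theorem}\label{high}
Fix $(p,r)\in\mathcal T$ and $\varepsilon>0$. If $\limsup\theta<1$ and $d\le n^{1-\varepsilon}$, then
\[
\mathrm{KL}(P_0\|P_d)=(1+o(1))\,d^2\Psi(\theta),\qquad \mathrm{KL}(P_d\|P_0)=(1+o(1))\,d^2\Psi(\theta).
\]
Under $P_0$, the variance of $\F_d$ is $O(d^2\Psi(\theta))$. In particular, if also $d=o(n^{3/4})$, then under $P_0$
\[
\F_d=(1+o_P(1))\,d^2\,\Psi(\theta).
\]
\end{theorem}

The proof is in Appendix A.3. The term of index $j$ corresponds to cycles of length $j$, as in Aizenman, Lebowitz and Ruelle (1987). In their setting the log-likelihood ratio is bounded in probability. Here it can be of order $n$, and we use a different argument. Integration by parts in the latent positions (a Schwinger--Dyson equation) shows that the posterior mean of $UU^\top$ is close to a resolvent of the adjacency matrix. When the graph comes from a different model, we get this approximation only in a weak sense. That is enough, because we use an identity that is linear in the misspecified predictions to leading order. It is a Bernoulli analogue of the mismatched estimation formula of Verd\'u (2010).

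As $\theta\to0$ we have $d^2\Psi(\theta)\sim s^6n^3/(12d^4)$. The next result describes how the penalty disappears. Its proof is in Appendix A.4.

\begin{theorem}\label{edge}
Fix $(p,r)\in\mathcal T$ and let $\mathbf A\sim P_0$. If $d/n^{3/4}\to\gamma\in(0,\infty)$, then $\F_d$ converges in law to $N(v/2,v)$, where $v=s^6/(6\gamma^4)$. If $d/n^{3/4}\to\infty$, then $\E|Z_d-1|\to0$.
\end{theorem}

The last assertion is the counterpart for the ball of the impossibility theorem of Mao, Wu and Xu (2026). To see what it means here, put a uniform prior on $d\in\{0,\dots,n\}$ and keep $p,r$ fixed. On an ER$(p)$ graph, the total variation distance between the posterior of $d$ and this prior tends to zero in probability. The failure of evidence to separate IE from ER$(1/2)$ thus extends to all but a vanishing fraction of the gap, at every density $p$.

\subsection{Evidence-Based Selection of the Dimension}

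Now treat $(p,r)$ as unknown, and give it a prior with a continuous positive density on $\mathcal T$. Let $E_d$ be the integral of $P_{d,p,r}(\mathbf A)$ against this prior. Let $\hat d$ be any maximizer of $E_d$ over $0\le d\le n$.

\begin{theorem}\label{select}
Let $(p_n,r_n)$ stay in a compact subset of $\mathcal T$, let $1\le d_n<n$, and let $\theta_n$ be the corresponding value of $\theta$.
\begin{enumerate}
\item[(i)] If $\liminf\theta_n>1$, then $P_{d_n,p_n,r_n}(\hat d=d_n)\to1$.
\item[(ii)] If $\limsup\theta_n<1$, there are $r_n'=r_n(1-O(1/d_n))$ such that $P_{d_n+1,p_n,r_n}$ is contiguous to $P_{d_n,p_n,r_n'}$. Hence no estimator of the dimension is consistent under both sequences.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.5. Part (i) rests on the eigenvalue transition of Baik, Ben Arous and P\'ech\'e (2005). Part (ii) adapts the second moment method for spiked matrices (Perry et al., 2018). Together they show that evidence needs no extra penalty to reach the first-order threshold for locally uniform selection of $d\ge1$.

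\section{Discussion}

Parameter counts and Occam factors order these models differently. The number of parameters keeps growing until $d$ is about $n$. The flexibility peaks at a constant multiple of $\sqrt n$ and is gone when $d\gg n^{3/4}$. The mechanism is concentration of the prior, under which inner products have size $d^{-1/2}$. A model can then allow very many edge probability matrices while predicting almost the same graphs as ER.

Some questions remain. In the window $d/d_*\to1$ we show only that the flexibility is $o_P(n^{3/2})$. Theorem~\ref{select}(ii) uses a perturbation of $r$, so it does not cover exactly known $r$. Theorems~\ref{low}--\ref{edge} hold $r$ fixed, and a prior with mass near $r=0$ would give a different curve. Finally, we have treated dense graphs and one natural prior. Sparse graphs, and priors that induce unequal expected degrees, need further work.

\appendix
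\section{Proofs of Theorems}

\subsection{Notation and Standard Results}

The letters $c,C$ denote positive constants and $L$ denotes a power of $\log n$. All three may change from line to line. ``W.o.p.'' means with probability $1-O(n^{-10})$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Eigenvalues $\lambda_a$ are listed in decreasing order.

Let $W$ and $X$ be the symmetric matrices with entries $W_e$ and $x_e$ and zero diagonal. Put
\[
H=W/\sqrt n,\qquad \Gamma=UU^\top,\qquad Y=s\Gamma,\qquad \ell(U)=\sum_e\log(1+W_ex_e).
\]
Since $W_e$ takes two values, $W_e^2=1+\kappa W_e$ with $\kappa=(1-2p)/\sigma$. For $|x|\le s$,
\begin{equation}\label{affine}
\log(1+W_ex)=W_eh(x)-q(x),\qquad \frac{W_e}{1+W_ex}=\frac{W_e-x}{1+\kappa x-x^2}.
\end{equation}
Here $h$ and $q$ are smooth, $h(x)=x+O(x^2)$, $q(x)=x^2/2+O(|x|^3)$ and $q(x)\ge cx^2$. Both denominators lie in $[c,C]$.

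We use the following results. For (F1) and (F2), see Ledoux (2001) and Vershynin (2018).

\begin{enumerate}
\item[(F1)] (Talagrand.) A convex $1$-Lipschitz function of independent, uniformly bounded variables differs from its median by more than $y$ with probability at most $4e^{-cy^2}$.
\item[(F2)] Under the prior, $\E e^{w^\top u_i}\le e^{|w|^2/(2d)}$. A $1$-Lipschitz function of $U$ differs from its median by more than $y$ with probability at most $Ce^{-cdy^2}$. For $d\le n$, with probability at least $1-2e^{-y}$, all singular values of $U$ are $\sqrt{n/(d+2)}\,\big(1+O(\sqrt{(d+y)/n})\big)$.
\item[(F3)] Under $P_0$, for each $\eta>0$, $\|H\|\le2+\eta$ outside an event of exponentially small probability. Let $\varsigma$ be the semicircle law on $[-2,2]$. For continuous $f$ and deterministic unit vectors $v,w$, we have $v^\top f(H)w=v^\top w\int f\,d\varsigma+o(1)$ outside an event of probability smaller than any power of $n$, uniformly in $v,w$ (Bloemendal et al., 2014).
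\item[(F4)] (Mossel, Oleszkiewicz and Sen, 2013.) On a product probability space, let $T_\rho$ be the operator that keeps each coordinate with probability $\rho$ and resamples it otherwise. If $f>0$, $0<\alpha<1$ and $\rho\le(1-\alpha)/(1+\alpha)$, then $\E(T_\rho f)^{-\alpha}\le(\E f^\alpha)^{-1}$.
\end{enumerate}

\subsection{Proof of Theorem \ref{low}}

By passing to subsequences, assume that $\theta$ has a limit in $[1,\infty]$. We work on the event $\|H\|\le3$. There,
\begin{equation}\label{crude}
\ell(U)\le\tfrac32\sqrt n\,\tr Y-c\|X\|_F^2,\qquad \|X\|_F^2\ge(\tr Y)^2/d-n .
\end{equation}

\emph{The case $\theta\to\infty$.} By (\ref{crude}), $\ell(U)\le Cnd-\sqrt n\tr Y=Cnd-\theta d\|U\|_F^2$. The unit ball has volume at least $(c/d)^{d/2}$, so Gaussian integration gives $Z_d\le e^{Cnd}\theta^{-nd/2}$.

Conversely, the event that all $|u_i|^2\le1/\theta$ has prior mass $\theta^{-nd/2}$. Given this event, $\E x_e=0$ and $\E x_e^2\le d/n$, so the mean of $\ell(U)$ is at least $-Cnd$. Jensen's inequality now gives $\F_d=\frac12nd\log\theta+O(nd)$, as required.

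From here on $\theta$ has a finite limit, which we also call $\theta$. Thus $d\asymp\sqrt n$. Put $\beta=\min(\theta,2)$. We will use
\[
\int\log(2-x)\,d\varsigma=\tfrac12,\qquad\int\frac{d\varsigma}{2-x}=\int\frac{x\,d\varsigma}{2-x}=1,
\]
and the fact that the unit ball has volume $(2\pi e/d)^{d/2}e^{o(d)}$. By (\ref{crude}), for large $C_0$ the complement of $\mathcal U=\{\|X\|_F^2\le C_0nd\}$ contributes at most $e^{-(\Phi(\theta)+1)nd}$ to $Z_d$.

\emph{Step 1: large entries have low entropy.} Let $\delta=n^{-1/5}$. By the Johnson--Lindenstrauss lemma and rounding, all the $x_e$ are approximated within $\delta$ by inner products of vectors on a grid of polynomial mesh in dimension $O(\delta^{-2}\log n)$. Clip these approximations to $[-s,s]$, and replace by zero those of modulus at most $\sqrt\delta$. This gives a symmetric matrix $b=b(U)$ with zero diagonal. For each $e$,
\[
\text{either}\quad b_e=0,\ |x_e|\le2\sqrt\delta,\qquad\text{or}\quad |x_e-b_e|\le\delta,\ |x_e|\ge\sqrt\delta/2 .
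\]
As $U$ ranges over $\mathcal U$, the matrix $b$ takes at most $\exp(Ln^{7/5})=e^{o(nd)}$ values, each with $\|b\|_F^2\le Cnd$.

Let $g(x)=h(x)-x$. We claim that
\begin{equation}\label{nonlin}
\sup_{U\in\mathcal U}\Big|\sum_eW_eg(x_e)\Big|=o_P(nd).
\end{equation}
It suffices to take $U$ in an $n^{-3}$-net of $\mathcal U$, of size $e^{Cnd\log n}$. We have $\sum g(b_e)^2\le Cnd$ and $\sum(g(x_e)-g(b_e))^2\le C\delta nd$. Apply Hoeffding's inequality to $\sum W_eg(b_e)$, with a union bound over $b$. Apply it also to $\sum W_e(g(x_e)-g(b_e))$, with a union bound over the net. This proves (\ref{nonlin}).

In both alternatives above, $q(x_e)\ge(1-o(1))(x_e-b_e)^2/2$. Hence, uniformly on $\mathcal U$,
\begin{equation}\label{quad}
\ell(U)\le\tfrac12\tr\big((W+b)Y\big)-\tfrac14\|Y\|_F^2-\tfrac14\|b\|_F^2+o_P(nd).
\end{equation}

\emph{Step 2: upper bound on $Z_d$.} Write $W+b=W_1+W_2$, where $W_2$ is the positive part of $W+b-2\sqrt nI$. Let $w_a=\lambda_a(W_2)$. The quantity
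\[
\Big(\sum_{a\le d}(2\sqrt n+w_a)^2\Big)^{1/2}
\]
is a symmetric, convex, $1$-Lipschitz function of the eigenvalues of $W+b$. It is therefore convex and $1$-Lipschitz in $W$.

Let $M$ be the part of $b/\sqrt n$ with eigenvalues above $n^{-1/8}$. Then $M$ has rank $O(n^{3/4})$, and $b/\sqrt n\preceq M+n^{-1/8}I$. Part (a) of the lemma in A.6, with $\varrho(y)^2\le4+y^2$, bounds the squared median of the displayed quantity by $4nd+\|b\|_F^2+o(nd)$. By (F1) and a union bound, simultaneously for all $b$,
\[
\sum_{a\le d}(w_a^2+4\sqrt n\,w_a)\le\|b\|_F^2+o_P(nd).
\]
Since $Y\succeq0$ has rank at most $d$ and $\beta\le2$, von Neumann's trace inequality gives
\begin{align*}
\tfrac12\tr\big((W_2+\beta\sqrt nI)Y\big)-\tfrac14\|Y\|_F^2&\le\tfrac14\sum_{a\le d}(w_a+\beta\sqrt n)^2\\
&\le\tfrac14\beta^2nd+\tfrac14\|b\|_F^2+o_P(nd).
\end{align*}
Insert this in (\ref{quad}) and use $\tr Y\le sn$. For any fixed $\eta>0$,
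\[
\ell(U)\le-\tfrac12\tr\big(((2+\eta)\sqrt nI-W_1)Y\big)+nd\Big(\frac{(2+\eta-\beta)\theta}2+\frac{\beta^2}4+o_P(1)\Big).
\]
By the Hoffman--Wielandt inequality, the spectral distribution of $W_1/\sqrt n$ tends to $\varsigma$ in Wasserstein distance, uniformly in $b$. Integrate the exponential of the last bound over $\R^{n\times d}$, sum over $b$, and let $\eta\to0$. Since $(2-\beta)\theta=(2-\beta)\beta$, we obtain
\[
\frac{\log Z_d}{nd}\le-\frac12\log\theta-\frac34+\beta-\frac{\beta^2}4+o_P(1)=-\Phi(\theta)+o_P(1).
\]

\emph{Step 3: lower bound on $Z_d$.} Let $f$ be continuous and positive near $[-2,2]$, with $\rho=\int f\,d\varsigma<1$. Given $H$, draw the columns of $U$ independently from $N(0,f(H)/d)$. By (F3) and Gaussian concentration, with probability tending to one,
\[
\max_{i,j}|\Gamma_{ij}-\rho\,1_{i=j}|=o(1),\qquad \|U^\top U-\rho(n/d)I\|=o(n/d),
\]
and $\tr(H\Gamma)=n\int xf\,d\varsigma+o(n)$. Also, the log-density of $U$ is $-\frac{nd}2\big(\log(2\pi e/d)+\int\log f\,d\varsigma+o(1)\big)$.

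The matrices with these properties have rows in the unit ball and belong to $\mathcal U$. By the density estimate, they have prior mass at least $\exp\{\frac{nd}2(\int\log f\,d\varsigma-o(1))\}$. Evaluating $\ell$ on them by (\ref{affine}) and (\ref{nonlin}) gives
\[
\frac{\log Z_d}{nd}\ge\frac12\int\log f\,d\varsigma+\frac\theta2\int xf\,d\varsigma-\frac{\theta^2\rho^2}4-o_P(1).
\]
Take $f(x)=\frac{1-\eta}\theta\{(2+\eta-x)^{-1}+(\beta-1)f_\eta(x)\}$, where $f_\eta$ is a continuous probability density with respect to $\varsigma$ supported in $[2-\eta,2]$. As $\eta\to0$, the deterministic part of the right side has lower limit at least
\[
-\tfrac12\log\theta-\tfrac14+\big(\beta-\tfrac12\big)-\tfrac14\beta^2=-\Phi(\theta).
\]
This matches Step 2. \qed

\subsection{Proof of Theorem \ref{high}}

Put $\mu=n/d$ and $\omega=n^3/d^4$. Then $\mu\le Cd$, $\omega\le Cn$ and $d^2\Psi(\theta)\asymp\omega$.

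We keep $p$ and $d$ as they are and vary $s$. Let $s_0$ be its value in the theorem. Fix $s_1>s_0$ with $(p,\sigma s_1)\in\mathcal T$ and $\limsup s_1\sqrt n/d<1$. Here and in A.4, $Q_t$, $\E_t$, $Z_t$ and $\theta_t$ denote the marginal law, expectation, Bayes factor and ratio when $s$ is replaced by $t$. Thus $Q_0=P_0$.

Let $0\le t\le s\le s_1$, with $s>0$ and $\theta=\theta_s$. We draw $\mathbf A$ from $Q_t$ and write $\av{\cdot}$ for the posterior mean in model $s$. Call $k$ a \emph{level} for $(t,s)$ if
\[
d\le k\le Cn\qquad\text{and}\qquad Z_t\le e^kZ_s\ \text{ w.o.p.\ under }Q_t .
\]
If $t=s$, then $k=d$ is a level. Steps 1--4 assume a level, and their estimates are uniform in $t$ and $s$. Step 5 supplies a level when $t<s$.

\emph{Step 1: typical posterior samples.} Let $S$ be symmetric with zero diagonal and $S_e=W_e/(1+W_ex_e)$. Let $D$ and $\Lambda$ be the diagonal parts of $\Gamma$ and $S\Gamma$. Put $N=S-W+X$ and
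\[
B=\big(I+s^2D+sN-s\Lambda+s(D-I)S\big)U-s^2(UU^\top U-\mu U).
\]
We claim that, under the joint law of $(U,\mathbf A)$ in model $s$, with probability $1-Ce^{-2k}$,
\begin{equation}\label{good}
\begin{gathered}
\|U\|^2\le C\mu,\qquad\|D-I\|_F^2\le Ck/d,\qquad\sum_{i\ne j}\Gamma_{ij}^4\le L\mu^2,\\
B=B_1+B_2\quad\text{with}\quad\|B_1\|\le L\mu,\quad\|B_2\|_F^2\le Ck\mu .
\end{gathered}
\end{equation}

Let $\mathcal G$ be the set of $U$ whose singular values are $\sqrt\mu+O(1)$, with $\max_{i\ne j}|\Gamma_{ij}|\le L/\sqrt d$ and $\|D-I\|_F^2\le Cn/d^2$. By (F2) and $\E(1-|u_i|^2)^2\le C/d^2$, this set has prior mass at least $1/2$. By (F2) again, with the required probability there is $U_1\in\mathcal G$ with $\|U-U_1\|_F^2\le Ck/d\le C\mu$. This gives the first two bounds. It also gives $\|\Gamma-U_1U_1^\top\|_F^2\le C\mu^2$, and hence the third.

The map $U\mapsto UU^\top U-\mu U$ has operator norm at most $C\mu$ at $U_1$. Its change from $U_1$ to $U$ has squared Frobenius norm at most $C\mu^2k/d\le Ck\mu$. So this part of $B$ splits as claimed, and $(I+s^2D)U$ can be put in $B_1$.

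Now condition on such a $U$, and note that $\sum_j\Gamma_{ij}^2\le C\mu$. By (\ref{affine}), the matrices $S$, $N$ and $\Lambda$ are centered and affine in $W$, and $|N_e|\le C|x_e|$. The matrix and scalar Bernstein inequalities give $\|N\|+\|\Lambda\|\le L\sqrt\mu$ with probability at least $1/2$. Also,
\[
\E\big[\|(D-I)SU\|_F^2\mid U\big]\le Cn\|D-I\|_F^2\le Ck\mu .
\]
Consider $\|(D-I)SU\|_F$, and the Frobenius distance from $(N-\Lambda)U$ to the operator-norm ball of radius $L\mu$. Both are convex and $C\sqrt\mu$-Lipschitz in $W$. Applying (F1) to them proves (\ref{good}).

If $\mathbf A\sim Q_t$ and $U$ is a posterior sample, the pair has density $Z_t/Z_s$ with respect to the joint law just considered. So (\ref{good}) holds w.o.p.\ for this pair too. Below, exceptional events contribute $O(n^{-4})$ to the mean squares, which is negligible because $\omega\ge1/n$.

\emph{Step 2: the posterior mean.} For $j\ne i$, consider the vector field $|u_i|^2u_j-(u_i^\top u_j)u_i$ in the variable $u_i$. It is tangent to spheres and has divergence $-(d-1)\Gamma_{ij}$. Since $\nabla_{u_i}\ell=s\sum_lS_{il}u_l$, integration by parts gives
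\[
(d-1)\av{\Gamma-D}=s\av{DS\Gamma-\Lambda\Gamma},
\]
where both sides have zero diagonal. Substitute $S=W-s\Gamma+sD+N$, and use $sW=\theta dH$ and $s^2\mu=\theta^2d$. With $G=I+\av X/s$, we obtain
\begin{equation}\label{SD}
\big((1+\theta^2)I-\theta H\big)G-I=R,\qquad R:=(\theta H-\theta^2I)\av{D-I}+\frac1d\av{BU^\top-D}.
\end{equation}
Fix a small $\eta>0$. By part (b) of the lemma in A.6, $\|H\|\le2+\eta$ w.o.p. On that event the matrix multiplying $G$ has a bounded inverse. In particular, $\|\av\Gamma\|_F\le C\sqrt n+C\|R\|_F$.

Set $B_1=B_2=0$ where (\ref{good}) fails. Let primes denote an independent posterior sample. Since $\av{\|U'^\top U\|_F^2}=\|\av\Gamma\|_F^2$,
\[
\|\av{B_1U^\top}\|_F^2=\av{\tr(B_1^\top B_1'U'^\top U)}\le L\sqrt d\,\mu^2\|\av\Gamma\|_F .
\]
Also $\|B_2U^\top\|_F^2\le Ck\mu^2$. Including the two terms of $R$ that involve $D$, we find that $y^2=\E\|R\|_F^2$ satisfies
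\[
y^2\le C\omega\frac kn+L\omega\frac{\sqrt d}n(\sqrt n+y).
\]
As $\omega\le Cn$, this gives first $y=O(\sqrt n)$, and then $y^2\le C\omega(k/n+o(1))$. In the nuclear norm, (\ref{good}) gives $\|BU^\top\|_*\le\|B\|_F\|U\|_F\le Ln\sqrt\mu$ and $\theta\|D-I\|_*+\|D\|_*/d\le Cn\sqrt\mu/d$.

Define $f_\theta$ on $[-2-\eta,2+\eta]$ by $(1+\theta^2-\theta x)^{-1}=1+\theta x+\theta^2f_\theta(x)$, and extend it continuously by constants. We have shown that $\mathcal E=\av X-s\theta H-s\theta^2f_\theta(H)$ satisfies
\begin{equation}\label{two}
\E\|\mathcal E\|_F^2\le Cs^2\omega\Big(\frac kn+o(1)\Big),\qquad\big(\E\|\mathcal E\|_*^2\big)^{1/2}\le\frac{Ln\sqrt\mu}d .
\end{equation}

\emph{Step 3: predicting one edge from the others.} Generate $A_e=1\{\xi_e\le p+\sigma x_e^*\}$, where the $\xi_e$ are independent uniform variables and the $x_e^*$ come from the true latent positions in model $t$. Let $H^0$ be the analogue of $H$ for the ER graph $1\{\xi_e\le p\}$. Then $\E\|H-H^0\|_F^2\le Cn/\sqrt d$.

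Let $\Pi_0=I$. For $j\ge1$, let $(\Pi_j)_{ab}$ be the sum, over self-avoiding paths of length $j$ from $a$ to $b$, of the product of the entries of $H^0$ along the path. For fixed $j,j'\ge1$, orthogonality of distinct edge sets gives
\begin{equation}\label{paths}
\E(\Pi_j)_e(\Pi_{j'})_e=\frac{1+o(1)}n1_{j=j'},\qquad\E\|H^0\Pi_j-\Pi_{j+1}-\Pi_{j-1}\|_F^2=O(1).
\end{equation}
Indeed, an immediate backtrack contributes $\Pi_{j-1}$ with relative mean square error $O(1/n)$. Any other repeated vertex closes a cycle and loses one free vertex.

Let $c_0=1$, $c_1=x$ and $c_{j+1}=xc_j-c_{j-1}$ be the Chebyshev polynomials. By (\ref{paths}) and (F3), $\E\|\Pi_j-c_j(H^0)\|_F^2=O(1)$, and so $\E\|\Pi_j\|^2=O(1)$. For small $\eta$, the series $f_\theta=\sum_{j\ge2}\theta^{j-2}c_j$ converges uniformly on $[-2-\eta,2+\eta]$. For fixed $K\ge2$, put
\[
\bar m_s=s\sum_{j=2}^K\theta_s^j\,\Pi_j,\qquad\mathcal E'=s\theta^2f_\theta(H)-\bar m_s .
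\]
Write $\epsilon_K$ for any quantity that tends to zero when $n\to\infty$ and then $K\to\infty$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so $\E\|\mathcal E'\|_F^2\le s^2\omega\epsilon_K$. The entry $\bar m_{s,e}$ does not involve $\xi_e$. By hypercontractivity, its $L^4$ norm is at most $C_K$ times its $L^2$ norm.

Let $m_e=m_{s,e}$ and $v_e$ be the posterior means of $x_e$ and $x_e^2$ given all edges except $e$. Restoring that edge and using (\ref{affine}),
\[
\av{x_e}=\frac{m_e+W_ev_e}{1+W_em_e}=(1-a_e)m_e+a_eW_e,\qquad a_e=\frac{v_e-m_e^2}{1+\kappa m_e-m_e^2}.
\]
Here $0\le a_e\le Cv_e\le C\av{x_e^2}$. Also $1-a_e\ge c$, because $1+\kappa m_e-v_e$ is an average of $1+\kappa x-x^2$. By (\ref{good}) and exchangeability, $\E v_e^2\le L/d^2$. Now
\[
z_e:=(1-a_e)m_e-\bar m_{s,e}=\mathcal E_e+\mathcal E'_e+(s^2/d-a_e)W_e .
\]
Neither $z_e$ nor $a_e$ involves $\xi_e$. Averaging over $\xi_e$ therefore leaves $z_e$ unchanged and replaces the last $W_e$ by $x_e^*$. Since $|x_e^*|\le Lt/\sqrt d$ w.o.p., the resulting terms have total mean square at most $Lt^2\mu^2/d=o(s^2\omega)$. Conditional expectation is a contraction in $L^2$, so (\ref{two}) yields the first of the two bounds
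\begin{equation}\label{z}
\sum_e\E z_e^2\le Cs^2\omega\Big(\frac kn+\epsilon_K\Big),\qquad\Big|\sum_e\E\,z_e\bar m_{t,e}\Big|\le t\omega\epsilon_K .
\end{equation}
For the second, use that $\bar m_{t,e}$ does not involve $\xi_e$ either. The contribution of $\mathcal E$ is then at most
\[
\E\,\|\bar m_t\|\,\|\mathcal E\|_*\le C_Kt\,\frac n{d^2}\cdot\frac{Ln\sqrt\mu}d=C_KLt\omega\sqrt{d/n}=o(t\omega).
\]
The other two contributions are bounded by Cauchy--Schwarz.

Both $|m_e-\bar m_{s,e}|$ and $|h(m_e)-\bar m_{s,e}|$ are at most $C|z_e|+C\sqrt{v_e}\,|\bar m_{s,e}|$. Hence at every level,
\begin{equation}\label{bounded}
\sum_e\E\,m_{s,e}^2\le Cs^2\omega .
\end{equation}
If $k=o(n)$, we also get
\begin{equation}\label{strong}
\sum_e\E\big[(m_{s,e}-\bar m_{s,e})^2+(h(m_{s,e})-\bar m_{s,e})^2\big]\le s^2\omega\epsilon_K .
\end{equation}

\emph{Step 4: interpolation.} For $0<t\le s$, put $\Xi(t,s)=\sum_e\E_t[m_{t,e}h(m_{s,e})]$. We make three replacements, each at a cost of at most $t\omega\epsilon_K$.

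First replace $m_{t,e}$ by $\bar m_{t,e}$, using (\ref{strong}) for the pair $(t,t)$ and (\ref{bounded}) for $(t,s)$. Next replace $h(m_{s,e})$ by $(1-a_e)m_{s,e}$. These differ by at most $C\sqrt{v_e}\,|m_{s,e}|$, so H\"older's inequality applies with exponents $4,4,2$. Finally replace $(1-a_e)m_{s,e}$ by $\bar m_{s,e}$, using the second bound in (\ref{z}). Applying (\ref{paths}) and letting $K\to\infty$ gives
\begin{equation}\label{Xi}
\Xi(t,s)=\frac{d^2}2\sum_{j\ge3}(\theta_t\theta_s)^j+o(t\omega).
\end{equation}

Let $Z_{t,-e}$ be the Bayes factor with edge $e$ omitted. By (\ref{Z}),
\[
Z_t=Z_{t,-e}(1+W_em_{t,e}),\qquad t\,\partial_tZ_t=\sum_eZ_{t,-e}W_em_{t,e}.
\]
Averaging over $W_e$ under $P_0$, and using (\ref{affine}) and $\E_0\partial_tZ_t=0$, we get the exact identities
\begin{equation}\label{deriv}
t\,\partial_t\E_t\log Z_s=\Xi(t,s),\qquad t\,\partial_t\E_t\log Z_t=\Xi(t,t).
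\end{equation}
The pair $(t,t)$ always has a level. Integrating the second identity therefore gives, for $s\le s_1$,
\begin{equation}\label{KL}
\mathrm{KL}(Q_s\|Q_0)=\E_s\log Z_s=d^2\Psi(\theta_s)+o(\omega).
\end{equation}

\emph{Step 5: a level for $(t,s_0)$.} Since (\ref{Z}) is multilinear in $W$, we have $Z_{s_0}=T_{s_0/s_1}Z_{s_1}$ under $P_0$. By (F4), Jensen's inequality and (\ref{KL}), there is a fixed $\alpha>0$ with
\begin{equation}\label{neg}
\E_0Z_{s_0}^{-\alpha}\le\big(\E_{s_1}Z_{s_1}^{\alpha-1}\big)^{-1}\le\exp(\E_{s_1}\log Z_{s_1})\le e^{C\omega}.
\end{equation}

Let $\tilde Z_t$ be (\ref{Z}) restricted to the event $\|U\|^2\le(1+\eta)\mu$, which holds w.o.p.\ under the prior. Let $U'$ be an independent prior sample. Given $U$, the matrix $U^\top U'$ is a subgaussian vector in $\R^{d\times d}$ with variance proxy $\|U\|^2/d$. For small $\eta$, Gaussian linearization gives
\[
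\E_0\tilde Z_t^2\le\E\big[1\{\|U\|^2\le(1+\eta)\mu\}\,e^{t^2\|U^\top U'\|_F^2/2}\big]\le\big(1-(1+\eta)\theta_t^2\big)^{-d^2/2}\le e^{Cn}.
\]
Hence $Q_t(\mathcal B)\le O(n^{-10})+e^{Cn}Q_0(\mathcal B)^{1/2}$ for every event $\mathcal B$. By Markov's inequality and (\ref{neg}),
\[
Q_0(Z_t>e^kZ_{s_0})\le e^{-k/2}+e^{C\omega-\alpha k/2}.
\]
So a large constant multiple of $n$ is a level for all $(t,s_0)$ with $0\le t\le s_0$.

We may now integrate the first identity in (\ref{deriv}) by means of (\ref{Xi}):
\[
\E_{s_0}\log Z_{s_0}-\E_0\log Z_{s_0}=2d^2\Psi(\theta_{s_0})+o(\omega).
\]
With (\ref{KL}), this gives both divergences. The Efron--Stein inequality and (\ref{bounded}) give $\operatorname{Var}_0\log Z_{s_0}\le\sum_e\E_0h(m_{s_0,e})^2\le C\omega$. If $d=o(n^{3/4})$, then $\omega\to\infty$, and Chebyshev's inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{edge}}

Let $s=s_0$ and suppose $d/n^{3/4}\to\gamma$. Then $\omega=O(1)$, so by (\ref{neg}) $k=d$ is a level for $(0,s)$. Since $\theta\to0$, the paths of length greater than two are negligible in (\ref{strong}). The paths of length two give the coefficient of $W_e$ in
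\[
T=\frac{s^3}{d^2}\sum_{i<j<l}W_{ij}W_{jl}W_{li}.
\]
The Efron--Stein inequality therefore gives $\operatorname{Var}_0(\log Z_s-T)\to0$. By Theorem~\ref{high}, $\E_0\log Z_s\to-v/2$. The signed triangle count is asymptotically normal (Janson, 1994), and $T$ has mean zero and variance $s^6\binom n3/d^4\to v$. This proves the first assertion.

If $d/n^{3/4}\to\infty$, increase the number of vertices to $n'=\max(n,\lceil d^{5/4}\rceil)$. This can only increase $\mathrm{KL}(P_d\|P_0)$, and by Theorem~\ref{high} the result is $O(n'^3/d^4)=o(1)$. Pinsker's inequality gives the second assertion. \qed

\subsection{Proof of Theorem \ref{select}}

\emph{Part (i).} Let $\hat p$ be the edge density. Let $\hat\lambda_a$ be the eigenvalues of the matrix with entries $A_e-\hat p$ and zero diagonal. For a small fixed $\eta>0$, define
\[
\mathcal B=\big\{|\hat p-p_n|\le n^{-1/2},\quad\hat\lambda_{d_n}\ge\tfrac12\hat\lambda_1,\quad\hat\lambda_{d_n}\ge(1+\eta)\hat\lambda_{d_n+1}\big\}.
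\]
Under any $P_{d,p,r}$ we have $|\sum_iu_i|^2\le Ln$ w.o.p. By Hoeffding's inequality, $|\hat p-p|\le L/n$ w.o.p. So $\mathcal B$ fails w.o.p.\ unless $|p-p_n|\le2n^{-1/2}$. In that case $\hat\lambda_a=\sigma\sqrt n\,(\lambda_a(H)+o(1))$, and the lemma in A.6 applies uniformly in $r$. Recall that $d_n=O(\sqrt n)$. The lemma gives the following w.o.p.
\begin{itemize}
\item If $d>d_n$, then $\hat\lambda_{d_n}/\hat\lambda_{d_n+1}=1+o(1)$.
\item If $d<d_n$, then either the same holds or $\hat\lambda_{d_n}\le o(\hat\lambda_1)$.
\item Under the true law $P^*=P_{d_n,p_n,r_n}$, the event $\mathcal B$ occurs.
\end{itemize}
Thus $P_{d,p,r}(\mathcal B)=O(n^{-10})$, uniformly over $d\ne d_n$ and $(p,r)\in\mathcal T$.

Moving $p_n$ and $r_n$ by at most $n^{-2}$ changes each likelihood by a bounded factor. Hence $E_{d_n}\ge cn^{-4}P^*(\mathbf A)$. For $d\ne d_n$,
\[
P^*(\mathcal B,\ E_d\ge E_{d_n})\le Cn^4\sum_{\mathbf A\in\mathcal B}E_d(\mathbf A)=O(n^{-6}).
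\]
Summing over $d$ proves (i).

\emph{Part (ii).} Drop the subscript $n$. A uniform point in the unit ball of $\R^{d+1}$ can be written as $(a_iv_i,y_i)$. Here $v_i$ is uniform in the unit ball of $\R^d$, $y_i$ is symmetric and independent of $v_i$, and $a_i=\sqrt{1-y_i^2}$.

Condition each $y_i$ on $y_i^2\le(\log n)^2/d$. This changes the graph law by $o(1)$ in total variation and preserves the bound $\E e^{wy_i}\le e^{w^2/(2d)}$. Put $\bar a=\E a_i=1-O(1/d)$, $\delta_i=a_i-\bar a$ and $r'=r\bar a^2$. Then $|\delta_i|\le L/d$ and $\E\delta_i^2\le C/d^2$.

Reveal the $v_i$ in both models, and let $t_e=v_i^\top v_j$. With probability tending to one, $\max_e|t_e|\le L/\sqrt d$ and $\max_i\sum_jt_{ij}^2\le Cn/d$. Assume these bounds. The values of $x_e$ in the two models differ by
\[
\Delta_e=s\,y_iy_j+s\,t_e(\bar a\delta_i+\bar a\delta_j+\delta_i\delta_j).
\]
Restrict the mixture over $y$ to $\mathcal Y=\{|y|^2\le(1+\eta)n/d\}$, which loses mass $o(1)$. Let $y'$ be an independent copy of $y$. The likelihood ratio of the restricted mixture to the $d$-dimensional model has second moment at most
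\[
\E\Big[1_{\mathcal Y}(y)\exp\sum_eI_e\Delta_e\Delta_e'\Big],\qquad I_e=\frac{\sigma^2}{(p+r't_e)(1-p-r't_e)}=1+O(|t_e|).
\]
Expanding the products splits the exponent into three parts.

The first is $s^2\sum_{i<j}y_iy_jy_i'y_j'\le s^2(y^\top y')^2/2$. On $\mathcal Y$, its exponential moment of order $1+\eta$ is at most $(1-(1+\eta)^2\theta^2)^{-1/2}$. This is bounded for small $\eta$.

The second is $\sum_ic_i\delta_i\delta_i'$ with $0\le c_i\le Cn/d$. Its terms are independent, centered and uniformly $o(1)$. Their total variance is $O(n^3/d^6)=O(1)$, so every fixed exponential moment is bounded.

The third is a sum of boundedly many forms $\sum_{i\ne j}M_{ij}f(y_i,y_i')g(y_j,y_j')$, where $f$ and $g$ are centered and bounded by one, and $|M_{ij}|\le Ld^{-5/2}$. Thus $\|M\|_F=o(1)$. By decoupling and Hoeffding's lemma, as in the proof of the Hanson--Wright inequality, the exponential moment of any fixed order $w$ is at most $\exp(Cw^2\|M\|_F^2)$ for large $n$.

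By H\"older's inequality the second moment is bounded. Averaging over the $v_i$, we get $P_{d+1,p,r}(\mathcal B)\le o(1)+CP_{d,p,r'}(\mathcal B)^{1/2}$ for every event $\mathcal B$, which is contiguity. \qed

\subsection{A Lemma Used in A.2, A.3 and A.5}

Let $\varrho(y)=y+1/y$ for $y\ge1$, and $\varrho(y)=2$ for $y\le1$. Part (a) below is a growing-rank form of the usual eigenvalue transition; compare Huang (2018).

\begin{lemma}
The following hold w.o.p., uniformly for $p$ in a compact subset of $(0,1)$.
\begin{enumerate}
\item[(a)] Let $\mathbf A\sim P_0$, and let $M\succeq0$ be deterministic with rank at most $j_n=o(n)$. Then $\lambda_a(H+M)=(1+o(1))\varrho(\lambda_a(M))$ for all $a\le j_n$, uniformly in $M$.
\item[(b)] Let $\mathbf A\sim P_{d,p,r}$ with $1\le d\le n$ and $(p,r)\in\mathcal T$, and put $\theta'=s\sqrt n/(d+2)$. Uniformly in $d$ and $r$, $\lambda_a(H)=(1+o(1))\varrho(\theta')$ for $a\le\min(d,n^{3/4})$. If $\theta>n^{1/8}$, then $\lambda_{d+1}(H)\le C$. If $\theta\le n^{1/8}$, then $\lambda_a(H)=2+o(1)$ for $d<a\le n^{3/4}$, and $\lambda_n(H)\ge-2-o(1)$.
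\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $y>1$ and $z=\varrho(y)$. For a unit vector $v$ and a large constant $C_z$, the function
\[
\sup_{|w|\le C_z}\{2v^\top w-w^\top(zI-H)w\}
\]
is convex and $O(n^{-1/2})$-Lipschitz in $W$. It equals $v^\top(zI-H)^{-1}v$ when $\|H\|\le1+z/2$. By (F3) its median is $1/y+o(1)$. Apply (F1) on a $1/4$-net of the unit sphere in the range of $M$, which needs at most $9^{j_n}$ points. It follows that the compression of $(zI-H)^{-1}$ to that range is $I/y+o(1)$ in norm.

The number of eigenvalues of $H+M$ above $z$ equals the number of eigenvalues of $M^{1/2}(zI-H)^{-1}M^{1/2}$ above one. Use this for $z$ in a fine finite grid. Weyl's inequality handles large values of $\lambda_a(M)$. The semicircle law gives $\lambda_a(H+M)\ge\lambda_{j_n}(H)\ge2-o(1)$, which handles the remaining values.

(b) By (F2), if $d\le n^{3/4}$, the $d$ nonzero eigenvalues of $Y/\sqrt n$ are $(1+o(1))\theta'$. If $d>n^{3/4}$, then $\|Y\|=o(\sqrt n)$. Given $U$, the matrix $W-X$ has independent centered bounded entries, so its norm is at most $C\sqrt n$. Weyl's inequality now settles the case $\theta>n^{1/8}$.

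If $\theta\le n^{1/8}$, then $\max_e|x_e|\le Ls/\sqrt d\le Ln^{-3/16}$. Couple $H$ with an ER matrix $H^0$ independent of $U$, as in Step 3 of A.3. Given $U$, the entries of $\sqrt n(H-H^0)-X$ are independent, centered and bounded, with variances at most $C|x_e|$. The matrix Bernstein inequality gives $\|H-H^0-Y/\sqrt n\|=o(1)$. The claims follow from (a), (F3) and $Y\succeq0$.
\end{proof}

\end{document}
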